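# Gaussian Sketching of Large-Scale Algebraic Riccati Equations: Dimension-Free Bounds on the Expected Cost and Probabilistic Stability Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-rank solvers for algebraic Riccati equations need a constant term $C^TC$ of small rank. This paper shows that, for stabilizable and detectable systems, a constant term of any rank can be replaced by a Gaussian sketch at a small loss in expected cost. Let $d$ be the effective number of inputs, which is at most their actual number $r$. If the sketch has $m\ge\max\{8d,32\}$ rows, the resulting feedback is almost surely stabilizing. For each initial state, its expected cost in the original problem is at most $1+\varepsilon+O(\varepsilon^{3/2})$ times the optimum, where $\varepsilon=(d+1)/m$. No other dimension, and no norm, stability margin or condition number, enters this bound. In the worst case over systems with $r\le m$ inputs, no linear sketch with $m$ rows that is chosen independently of $C$ achieves a factor below $1+r/m$.

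We also show that appending $q$ random columns to $C^T$, where $2r+2\le q\le n$ and $n$ is the state dimension, turns a small residual into a stability certificate for positive semi-definite approximations. This holds with any prescribed probability less than one. It yields an inexact Kleinman–Newton-ADI method without line search that, with the same probability, preserves the stability of any stabilizing initial feedback and converges if the weights of the random columns are summable.

## 1 Introduction

We study the continuous-time algebraic Riccati equation (CARE)

$$\mathcal R(X)=C^TC+A^TX+XA-XBB^TX=0 \tag{1.1}$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times r}$ and $C\in\mathbb R^{p\times n}$, where $(A,B)$ is stabilizable and $(C,A)$ is detectable. The number $p$ is arbitrary. We compare (1.1) with the *sketched* equation

$$(SC)^T(SC)+A^TX+XA-XBB^TX=0, \tag{1.2}$$

in which $S\in\mathbb R^{m\times p}$ has independent $\mathcal N(0,1/m)$ entries.

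The starting point is a conflict identified by Benner, Heinkenschloss, Saak, and Weichelt [4]. Their inexact Newton-ADI method, like RADI [3], is designed for small $p$. This excludes, for instance, a penalty on the $L^2$ norm of the state of a PDE. On the other hand, the theory of Feitzinger, Hylla, and Sachs [9] keeps inexact Kleinman–Newton iterates stabilizing by requiring that $C^TC$ dominate the Lyapunov residual. This is easy to arrange for definite $C^TC$, but typically fails in the low-rank setting [4, Sec. 3.3]. The convergence theorem in [4] therefore assumes that the iterates exist and are eventually stabilizing. Thus the computation calls for a constant term of low rank, whereas the theory, and often the application, calls for one of full rank. We show that a random term of low rank can take the place of a full-rank term in both roles.

Let $X_*$ and $\widehat X$ be the stabilizing solutions of (1.1) and (1.2), and let $x_0^TP(K)x_0$ be the cost of a feedback $K$ in the *original* control problem. Our main result, Theorem 7, states that for $m\ge\max\{8d,32\}$,

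$$(1-\rho)X_*\preceq\mathbb E\widehat X\preceq X_*\preceq\mathbb E\,P(\widehat XB)\preceq(1+\rho)X_*,\qquad \rho=\frac{d+1}{m}+c\Big(\frac{d+1}{m}\Big)^{3/2}. \tag{1.3}$$

Here $c$ is an absolute constant and $d\le r$ is the effective number of inputs from Definition 2. For single-input systems, one fixed number of rows therefore gives an expected loss of at most one percent, whatever $n$, $A$, $B$ and $C$ are. Theorem 10 shows that, in the worst case, another sketch chosen independently of $C$ could at best replace $d+1$ by $d$ in the leading term.

Theorems 12 and 15 address the stability question left open in [4]. After $q$ Gaussian columns have been appended to $C^T$, $2r+2\le q\le n$, a residual test with an explicit threshold certifies closed-loop stability of positive semi-definite approximations with probability at least $1-\delta$. The threshold uses no information on the system except $n$ and $r$. On the same event, an inexact Newton-ADI iteration with this test and summable weights converges from every stabilizing feedback, and all its iterates are stabilizing.

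The closest predecessor of (1.3) is the analysis of sketched least squares problems, which goes back to Sarlós [20]. Sharp upper and lower bounds are given by Epperly and Webber [8], and $d$ is an analogue of the statistical dimension in ridge regression [1]. These results do not cover (1.2), because the unknown of the control problem is a function of time, so that the regression has infinitely many unknowns. Perturbation bounds for Riccati equations [15, 17] do not give (1.3) either. They concern changes of the data that are small in norm, and for $C=I$, $m<n$, the constant term changes by at least its own norm. Kalman [12] showed that an optimal feedback of a controllable single-input system is also optimal for a weight of rank one. That weight comes from a spectral factorization, whereas $S$ is drawn without looking at the system.

Constant terms of high rank have been treated through quasiseparable structure by Massei and Saluzzi [16], through direct-adjoint iterations [21], and through tangential rational Krylov methods by Xue and Zhang [24], who use sketching inside the solver. Robustness results for inexact Newton iterations, such as [18] and, in discrete time, [19], admit errors below a threshold that depends on the system and on the unknown solution. To our knowledge, neither a bound like (1.3) nor a system-independent residual test for stability has been available.

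The proof of (1.3) has to cope with the fact that the same $S$ acts at all frequencies. For fixed $m$ and large $n$, it can distort some frequencies arbitrarily badly (Remark 9), and causality couples these frequencies to all others. We control the coupling by the boundedness of the Hilbert transform on $L^2(\mathbb R;L^\nu(\Omega))$, where $\Omega$ is the probability space. Only moments at one frequency at a time are then needed.

Section 2 collects facts on the two Riccati equations and the tools that we cite. Section 3 proves (1.3) and the lower bound. The stability certificate is derived in Section 4 and applied to the Newton-ADI method in Section 5.

**Notation.** We write $|x|$ for the Euclidean norm, $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, $M^H$ for the conjugate transpose, and $\preceq$ for the Loewner order. A matrix is *stable* if its eigenvalues have negative real parts. A *standard* Gaussian matrix has independent real $\mathcal N(0,1)$ entries. Functions on the imaginary axis carry the inner product $\langle v,w\rangle=\frac1{2\pi}\int_{\mathbb R}v(i\omega)^Hw(i\omega)\,d\omega$ and the norm $\|\cdot\|_{L^2}$. The Hardy space $\mathcal H^2$ consists of the Laplace transforms of functions in $L^2(0,\infty)$, and $\Pi$ is the orthogonal projection onto it. The letter $c$ denotes absolute constants, whose value may change from line to line.

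## 2 The Riccati Equation and Its Sketch

### 2.1 Feedbacks and Costs

**Assumption 1** *The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable.*

A feedback $K\in\mathbb R^{n\times r}$ is *stabilizing* if $A_K=A-BK^T$ is stable. A symmetric $X$ is stabilizing if $XB$ is. We use two standard facts [25, Thm. 13.7, Cor. 13.8]. If $(A,B)$ is stabilizable and $Cx\ne0$ for every eigenvector $x$ of $A$ with eigenvalue on the imaginary axis, then (1.1) has a unique stabilizing solution $X_*$, and $X_*\succeq0$. Under Assumption 1, there is no other positive semi-definite solution. We set $K_*=X_*B$ and $A_*=A_{K_*}$.

For stabilizing $K$, let

$$\mathcal L_K(Q)=\int_0^\infty e^{A_K^Tt}Qe^{A_Kt}\,dt,\qquad P(K)=\mathcal L_K(C^TC+KK^T).$$

The map $\mathcal L_K$ preserves order, and $Y=\mathcal L_K(Q)$ is the unique solution of $A_K^TY+YA_K+Q=0$. For the system $\dot x=Ax+Bu$, $x(0)=x_0$, the control $u=-K^Tx$ has the cost

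$$\int_0^\infty|Cx|^2+|u|^2\,dt=x_0^TP(K)x_0.$$

The minimal cost over all controls is $x_0^TX_*x_0$.

Expanding both sides shows that, for every symmetric $X$ and every $K$,

$$A_K^TX+XA_K+C^TC+KK^T=\mathcal R(X)+(K-XB)(K-XB)^T. \tag{2.1}$$

For $X=X_*$ and stabilizing $K$, this gives

$$P(K)-X_*=\mathcal L_K\big((K-K_*)(K-K_*)^T\big)\succeq0. \tag{2.2}$$

### 2.2 The Effective Number of Inputs

**Definition 2** *Let $\Theta(s)=C(sI-A)^{-1}B$. The effective number of inputs is*

$$d=\sup_\omega\ \operatorname{tr}\Big(\Theta(i\omega)^H\Theta(i\omega)\big(I+\Theta(i\omega)^H\Theta(i\omega)\big)^{-1}\Big),$$

*where $\omega$ ranges over the real numbers for which $i\omega$ is not an eigenvalue of $A$.*

Each singular value $\sigma$ of $\Theta(i\omega)$ contributes $\sigma^2/(1+\sigma^2)$ to the trace, so $d\le\min\{r,p\}$. Define the closed-loop functions

$$T(s)=(sI-A_*)^{-1},\qquad N=CTB,\qquad M=I-K_*^TTB.$$

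If $A_*^TY+YA_*+Q=0$ and $s\in i\mathbb R$, then $Q=(sI-A_*)^HY+Y(sI-A_*)$. Consequently,

$$T^HQT=YT+T^HY\qquad\text{on }i\mathbb R. \tag{2.3}$$

**Lemma 3** *Under Assumption 1, we have $N^HN+M^HM=I$, $\|N\|\le1$ and $\|N\|_F^2\le d$ on $i\mathbb R$.*

*Proof.* Use (2.3) with $Y=X_*$ and $Q=C^TC+K_*K_*^T$, and multiply by $B^T$ from the left and by $B$ from the right. The result is

$$N^HN+(I-M)^H(I-M)=(I-M)+(I-M)^H.$$

This is the first claim, and it implies the second.

From $(sI-A)TB=BM$ we get $N=\Theta M$ away from the eigenvalues of $A$. At such points $M^H(I+\Theta^H\Theta)M=I$, hence $MM^H=(I+\Theta^H\Theta)^{-1}$ and $\|N\|_F^2=\operatorname{tr}(\Theta^H\Theta MM^H)\le d$. By continuity, the bound holds on the whole axis. □

**Lemma 4** *Let Assumption 1 hold. If $m\ge d$, then (1.2) almost surely has a stabilizing solution $\widehat X$. If $m\ge r$, then $(SC,A)$ is almost surely detectable.*

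*Proof.* Let $\mathcal E$ be the eigenspace of $A$ for an eigenvalue $\mu$ with $\operatorname{Re}\mu\ge0$, and let $k=\dim\mathcal E$. For $x\in\mathcal E$ put $v=K_*^Tx$. Then $(\mu I-A_*)x=Bv$, so $x=T(\mu)Bv$ and $M(\mu)v=0$. The map $x\mapsto v$ is therefore injective, and $k\le r$. If $\mu\in i\mathbb R$, Lemma 3 shows that $N(\mu)$ is isometric on the $k$-dimensional space of these $v$, and so $k\le d$.

By detectability, $C\mathcal E$ has a basis matrix $U\in\mathbb C^{p\times k}$. Suppose $k\le m$. The determinant of the first $k$ rows of $SU$ is a polynomial in the entries of $S$. It is nonzero at a real matrix that selects $k$ independent rows of $U$, and hence nonzero almost surely. Thus $SC$ is almost surely injective on $\mathcal E$. Both claims follow, because $A$ has finitely many eigenvalues. □

### 2.3 Tools from Probability and Harmonic Analysis

We use the following known results.

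**(P1)** If $U\in\mathbb R^{p\times k}$ satisfies $\|U\|\le1$ and $\|U\|_F^2\le d\le m$, then
$$\big(\mathbb E\|U^T(S^TS-I)U\|^8\big)^{1/8}\le c\sqrt{d/m}.$$
This is the moment bound of Koltchinskii and Lounici [14, Cor. 2], applied to the covariance $U^TU$.

**(P2)** Let $\Gamma\in\mathbb R^{m\times k}$ be standard Gaussian, $2\le k\le m$, and $j=m-k+1$. For $t>0$,
$$\mathbb P\big(\sigma_{\min}(\Gamma)\le t\big)\le\Big(\frac{e\sqrt m\,t}{j}\Big)^j,\qquad \mathbb P\big(\|\Gamma\|>\sqrt m+\sqrt k+t\big)\le e^{-t^2/2}.$$
The first bound follows from the proof of [5, Lem. 4.1] and $j!\ge(j/e)^j$. For the second, see [7, Thm. II.13].

**(P3)** If the components of a random vector $g$ are polynomials of degree at most two in Gaussian variables, then $(\mathbb E|g|^8)^{1/8}\le7(\mathbb E|g|^2)^{1/2}$. The real scalar case is [11, Thm. 5.10]. The general case follows from the triangle inequality in $L^4$, applied to $|g|^2$ as a sum of real squares.

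**(P4)** For a random function $w:i\mathbb R\to\mathbb C^r$ and $2\le\nu<\infty$, put
$$\|w\|_{2,\nu}=\Big(\frac1{2\pi}\int_{\mathbb R}\big(\mathbb E|w(i\omega)|^\nu\big)^{2/\nu}d\omega\Big)^{1/2}.$$
Then $\|\Pi w\|_{2,\nu}\le c_\nu\|w\|_{2,\nu}$, where $\Pi$ is applied to each realization, $c_\nu$ depends only on $\nu$, and $c_2=1$. Indeed, $\Pi$ is a linear combination of the identity and the Hilbert transform. The latter is bounded on $L^2(\mathbb R;L^\nu(\Omega;\ell^2))$, because $L^\nu(\Omega;\ell^2)$ is a UMD space [10, Props. 4.2.14 and 4.2.15, Thm. 5.1.1]. Since $\mathbb C^r\subset\ell^2$, the constant does not depend on $r$.

## 3 Accuracy of the Sketched Feedback

In Sections 3.1 to 3.3, Assumption 1 holds, $\widehat K=\widehat XB$, and $x_0\in\mathbb R^n$ is fixed. We define

$$D=S^TS-I,\qquad Y=\widehat X-X_*,\qquad F=I+B^TYTB,$$

and, on the imaginary axis,

$$y=CTx_0,\qquad g=N^HDy,\qquad E=N^HDN.$$

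The function $y$ is the transform of the optimal output. It is deterministic, and

$$\|y\|_{L^2}^2\le x_0^TX_*x_0. \tag{3.1}$$

### 3.1 Representation of the Error

The following lemma is a form of the classical Wiener–Hopf solution of the regulator problem, see, e.g., [23]. We verify it directly.

**Lemma 5** *Suppose that $\widehat X$ exists. Then $F$ and $F^{-1}$ are bounded and analytic in the right half-plane, and $F^HF=I+E$ on $i\mathbb R$. With the operator $\mathcal Jw=F^{-1}\Pi(F^{-H}w)$, we have $\langle g,\mathcal Jg\rangle\ge0$ and*

$$x_0^T\big(P(\widehat K)-X_*\big)x_0=\|\mathcal Jg\|_{L^2}^2, \tag{3.2a}$$

$$x_0^T\big(\widehat X-X_*\big)x_0=\langle y,Dy\rangle-\langle g,\mathcal Jg\rangle, \tag{3.2b}$$

$$\mathcal Jg=\Pi g-\mathcal J(E\,\Pi g). \tag{3.2c}$$

*Proof.* Let $\widehat T(s)=(sI-A_{\widehat K})^{-1}$. From $\widehat T^{-1}=T^{-1}+BB^TY$ we obtain

$$TB=\widehat TBF,\qquad B^TYT=FB^TY\widehat T,\qquad F^{-1}=I-B^TY\widehat TB. \tag{3.3}$$

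Since $A_*$ and $A_{\widehat K}$ are stable, $F$ and $F^{-1}$ are bounded and analytic in the right half-plane.

Subtracting (1.1) from (1.2) gives

$$A_*^TY+YA_*+C^TDC-YBB^TY=0. \tag{3.4}$$

By (2.3), on the imaginary axis,

$$T^HC^TDCT=T^HYBB^TYT+YT+T^HY. \tag{3.5}$$

Multiplication of (3.5) by $B^T$ from the left and $B$ from the right yields

$$E=(F-I)^H(F-I)+(F-I)+(F-I)^H=F^HF-I.$$

Next put $f=B^TYTx_0\in\mathcal H^2$. Multiplication of (3.5) by $B^T$ and $x_0$, together with (3.3), yields

$$g=F^Hf+(TB)^HYx_0=F^H\big(f+(\widehat TB)^HYx_0\big).$$

On the axis, $(\widehat TB)^HYx_0=B^T(-sI-A_{\widehat K}^T)^{-1}Yx_0$. This function is strictly proper and has its poles in the open right half-plane, so it is orthogonal to $\mathcal H^2$. Hence $\Pi(F^{-H}g)=f$, and by (3.3),

$$\mathcal Jg=F^{-1}f=(\widehat K-K_*)^T\widehat Tx_0.$$

Now (3.2a) follows from (2.2) and Plancherel's theorem.

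Equation (3.4) says that $Y=\mathcal L_{K_*}(C^TDC-YBB^TY)$. Thus $x_0^TYx_0=\langle y,Dy\rangle-\|f\|_{L^2}^2$. Since $\|f\|_{L^2}^2=\langle F^{-H}g,f\rangle=\langle g,\mathcal Jg\rangle$, we obtain (3.2b) and the sign condition.

Finally, let $h=\Pi g$. Multiplication by $F^{-1}$ preserves $\mathcal H^2$, so multiplication by $F^{-H}$ preserves its orthogonal complement. This shows $\mathcal Jg=\mathcal Jh$. Moreover, $\mathcal J((I+E)h)=F^{-1}\Pi(Fh)=h$. These two identities give (3.2c). □

### 3.2 Moments at a Single Frequency

**Lemma 6** *Let $m\ge\max\{8d,32\}$ and $\varepsilon=(d+1)/m$. At each fixed point of $i\mathbb R$,*

*(i) $\mathbb E|g|^2\le\varepsilon|y|^2$ and $(\mathbb E|g|^8)^{1/8}\le7\sqrt\varepsilon\,|y|$,*

*(ii) $(\mathbb E\|E\|^8)^{1/8}\le c\sqrt\varepsilon$,*

*(iii) $(\mathbb E\|F^{-1}\|^8)^{1/8}\le c$.*

*Proof.* (i) The vector $g$ is the average of $m$ independent copies of the centered vector $N^Hzz^Ty-N^Hy$, where $z\in\mathbb R^p$ is standard Gaussian. For $a\in\mathbb C^p$, the formula for fourth moments of Gaussian variables gives

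$$\mathbb E\,|a^Hz|^2|z^Ty|^2=|a|^2|y|^2+|a^Hy|^2+|a^Ty|^2.$$

We sum over the columns $a$ of $N$ and subtract $|N^Hy|^2$. With Lemma 3, we find

$$m\,\mathbb E|g|^2=\|N\|_F^2|y|^2+|N^Ty|^2\le(d+1)|y|^2.$$

The bound on the eighth moment follows from (P3).

(ii) The real matrix $U=[\operatorname{Re}N\mid\operatorname{Im}N]$ satisfies $UU^T=\operatorname{Re}(NN^H)\preceq I$ and $\|U\|_F^2\le d$. Since $N=U\begin{bmatrix}I\\ iI\end{bmatrix}$, we have $\|E\|\le2\|U^TDU\|$, and (P1) applies.

(iii) By Lemma 5, every $v\in\mathbb C^r$ satisfies

$$|Fv|^2=v^H(I-N^HN)v+|SNv|^2, \tag{3.6}$$

and both terms are nonnegative. Let $V$ be the span of the eigenvectors of $N^HN$ with eigenvalues greater than $1/2$. Then $\dim V\le2d$. Write $v=v_1+v_2$ with $v_1\in V$ and $v_2\perp V$. From (3.6),

$$|v_2|\le\sqrt2\,|Fv|,\qquad|SNv|\le|Fv|.$$

If $V=\{0\}$, we are done. Otherwise, let the columns of $U_1\in\mathbb R^{p\times k}$ be an orthonormal basis of the span of the real and imaginary parts of the vectors in $NV$. This matrix is deterministic, and $k\le4d\le m/2$. With $\xi=\sigma_{\min}(SU_1)$,

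$$\frac{\xi}{\sqrt2}|v_1|\le|SNv_1|\le|SNv|+\|SN\|\,|v_2|\le\big(1+\sqrt2\,\|SN\|\big)|Fv|.$$

Consequently,

$$\|F^{-1}\|\le\sqrt2+\sqrt2\,\xi^{-1}\big(1+\sqrt2\,\|SN\|\big). \tag{3.7}$$

Since $\|SN\|^2\le1+\|E\|$ and $\varepsilon<1$, part (ii) gives $\mathbb E\|SN\|^{16}\le c$.

The matrix $\sqrt m\,SU_1$ is standard Gaussian. If $k=1$, we append an independent column, which can only decrease the smallest singular value. In all cases (P2) applies with $j\ge m/2+1\ge17$. It gives $\mathbb P(\xi\le t)\le(2et)^{17}$ for $2et\le1$, and hence $\mathbb E\,\xi^{-16}\le c$. The claim follows from (3.7) and the Cauchy–Schwarz inequality. □

### 3.3 The Expected Cost

**Theorem 7** *There is an absolute constant $c$ with the following property. Let Assumption 1 hold, let $m\ge\max\{8d,32\}$, and put*

$$\varepsilon=\frac{d+1}{m},\qquad\rho=\varepsilon+c\,\varepsilon^{3/2}.$$

*Then (1.2) almost surely has a stabilizing solution $\widehat X$, and with $\widehat K=\widehat XB$,*

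$$(1-\rho)X_*\preceq\mathbb E\widehat X\preceq X_*\preceq\mathbb E\,P(\widehat K)\preceq(1+\rho)X_*.$$

*Proof.* Existence is Lemma 4. The stabilizing solution depends continuously on $S$ where it exists, so all quantities below are measurable.

We first bound the random operator $\mathcal J$. Let $w$ be any random function with $\|w\|_{2,4}<\infty$. It may depend on $S$. At each frequency we apply Hölder's inequality in the probability space, with $\frac12=\frac18+\frac38$ and $\frac38=\frac18+\frac14$. By Lemma 6(iii) and (P4),

$$\|\mathcal Jw\|_{2,2}\le c\,\|\Pi(F^{-H}w)\|_{2,8/3}\le c\,\|F^{-H}w\|_{2,8/3}\le c\,\|w\|_{2,4}. \tag{3.8}$$

In the same way, Hölder's inequality with $\frac14=\frac18+\frac18$, Lemma 6(i), (ii), and (P4) give

$$\|E\,\Pi g\|_{2,4}\le c\sqrt\varepsilon\,\|\Pi g\|_{2,8}\le c\sqrt\varepsilon\,\|g\|_{2,8}\le c\,\varepsilon\|y\|_{L^2}. \tag{3.9}$$

Moreover, $\|\Pi g\|_{2,2}\le\|g\|_{2,2}\le\sqrt\varepsilon\,\|y\|_{L^2}$. Inserting this bound, (3.8) and (3.9) into (3.2c), we obtain

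$$\|\mathcal Jg\|_{2,2}\le\big(\sqrt\varepsilon+c\,\varepsilon\big)\|y\|_{L^2}.$$

By Fubini's theorem, $\|w\|_{2,2}^2=\mathbb E\|w\|_{L^2}^2$. Hence (3.2a), (3.1) and $\varepsilon<1$ imply

$$0\le\mathbb E\,x_0^T\big(P(\widehat K)-X_*\big)x_0\le\big(\varepsilon+c\,\varepsilon^{3/2}\big)\,x_0^TX_*x_0.$$

Since $\mathbb ED=0$ and $y$ is deterministic, (3.2b) implies

$$0\le\mathbb E\,x_0^T\big(X_*-\widehat X\big)x_0=\mathbb E\langle g,\mathcal Jg\rangle\le\|g\|_{2,2}\|\mathcal Jg\|_{2,2}\le\big(\varepsilon+c\,\varepsilon^{3/2}\big)\,x_0^TX_*x_0.$$

As $x_0$ was arbitrary, the theorem follows. □

**Remark 8**

1. The number $d$ need not be computed. Any upper bound, such as $r$, can be used in its place.

2. Let $\Sigma\succeq0$ be fixed, for example $x_0x_0^T$ or the intensity of a white noise disturbance. By (2.2) and Markov's inequality, $\operatorname{tr}(\Sigma P(\widehat K))\le(1+\rho/\delta)\operatorname{tr}(\Sigma X_*)$ with probability at least $1-\delta$.

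3. The theorem is informative even if $p=r=n$. Let $A$ be symmetric with eigenvalues $-\lambda_j<0$, and let $B=I$ and $C=\gamma I$. Then $d=\sum_j\gamma^2/(\gamma^2+\lambda_j^2)$. For a conforming finite element discretization of the Dirichlet Laplacian on a bounded domain, written in $L^2$-orthonormal coordinates, the $\lambda_j$ dominate the exact eigenvalues. In at most three space dimensions, $d$ is then bounded independently of the mesh.

4. By duality, $P(K)$ is the stationary error covariance of the observer with gain $K$ for $\dot x=A^Tx+C^Tw$ with measurements $B^Tx+v$, where $v$ and $w$ are independent unit white noises. The theorem therefore also bounds the loss of a Kalman–Bucy filter designed from $m$ fixed samples of $\mathcal N(0,C^TC)$ instead of the true noise intensity $C^TC$.

**Remark 9** Two examples with $r=1$, $C=I$ and fixed $m$ show that the sketch is not a small perturbation.

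1. *The distortion is not uniform in the frequency.* Let $A$ be block diagonal with blocks $k\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, $k=1,\dots,n/2$, and let $B$ be the vector of ones. By the proof of Lemma 4, $N(ik)$ is a unit eigenvector of $A$ supported in block $k$. By (3.6), the values $|F(ik)|^2$ are independent with distribution $\chi^2_{2m}/(2m)$. Thus $\sup_\omega|F(i\omega)^{-1}|\to\infty$ in probability as $n\to\infty$, and (3.8) cannot be obtained from a supremum norm.

2. *One draw need not be good for all initial states at once.* Let $A=\operatorname{diag}(0,-I_{n-1})$ and $B=e_1$, so that $X_*=\operatorname{diag}(1,\frac12I)$. Partition $Q=S^TS$ accordingly. Then $\widehat K$ has the blocks $a=\sqrt{Q_{11}}$ and $b=Q_{21}/(1+a)$. The unit initial state $(0,b/|b|)$, which depends on $S$, has cost at least $|b|^2/(2a(1+a))$. This tends to infinity in probability as $n\to\infty$. The expectation in Theorem 7 therefore cannot be replaced by a Loewner bound that holds with high probability.

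### 3.4 A Lower Bound

We now allow any distribution of $S$ and any way of using the sketch. The proof embeds a least squares problem in a regulator problem. Its Bayes risk argument is modeled on lower bounds for sketched regression; compare [8, 22].

**Theorem 10** *Let $r\le m<p$. Let $S\in\mathbb R^{m\times p}$ be a random matrix whose distribution does not depend on $C$, and let $K$ be a measurable function of $(A,B,S,SC)$. Suppose that, for all systems with $r$ inputs and $p$ outputs that satisfy Assumption 1, $K$ is almost surely stabilizing and $\mathbb E\,P(K)\preceq(1+\rho)X_*$. Then*

$$\rho\ge\frac rm\cdot\frac{p-m}{p-r}.$$

*It suffices to assume the hypothesis for systems with $d=r$.*

*Proof.* Fix $\gamma,\kappa\ge1$. Independently of $S$, draw $U\in\mathbb R^{p\times r}$ uniformly among the matrices with orthonormal columns. Given $U$, draw independent vectors $\beta\sim\mathcal N(0,\kappa I_r)$ and $w\sim\mathcal N(0,I-UU^T)$. Consider

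$$A=\begin{bmatrix}0_{r\times r}&0\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}I_r\\0\end{bmatrix},\qquad C=\gamma\,[\,U\mid w-U\beta\,],\qquad x_0=e_{r+1}.$$

Assumption 1 holds, and $\Theta(s)=\gamma U/s$ shows that $d=r$. Every trajectory has the form $(z(t),e^{-t})$ with $\dot z=u$, $z(0)=0$. Its cost is

$$\frac{\gamma^2}2|w|^2+\int_0^\infty\gamma^2|z-\beta e^{-t}|^2+|\dot z|^2\,dt.$$

The choice $z=\beta(e^{-t}-e^{-\gamma t})$ gives

$$x_0^TX_*x_0\le\frac{\gamma^2}2|w|^2+(\gamma+1)|\beta|^2. \tag{3.10}$$

For the trajectory generated by $K$, put $\zeta=2\int_0^\infty z(t)e^{-t}dt$. Then $\zeta-\beta=2\int_0^\infty(z-\beta e^{-t})e^{-t}dt$, and the Cauchy–Schwarz inequality gives

$$x_0^TP(K)x_0\ge\frac{\gamma^2}2\big(|w|^2+|\zeta-\beta|^2\big). \tag{3.11}$$

Choose $O\in\mathbb R^{p\times m}$, depending only on $S$, with orthonormal columns whose span contains the range of $S^T$. Then $\zeta$ is a function of $S$, $U$ and $O^T(w-U\beta)$. Let $s_1,\dots,s_r\in[0,1]$ be the squared singular values of $O^TU$.

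Condition on $S$ and $U$, and pass to the singular vector bases of $O^TU$. The vector $O^T(w-U\beta)$ then consists of the numbers $-\sqrt{s_i}\,\beta_i+\sqrt{1-s_i}\,\xi_i$, with independent standard normal $\xi_i$, and of $m-r$ further components that are independent of these numbers and of $\beta$. The conditional variance of $\beta_i$ given this vector is

$$\phi(s_i),\qquad\text{where}\quad\phi(s)=\frac{\kappa(1-s)}{1+(\kappa-1)s}.$$

The function $\phi$ is convex on $[0,1]$, and $\mathbb E\sum_is_i=\mathbb E\|O^TU\|_F^2=rm/p$. By Jensen's inequality,

$$\mathbb E|\zeta-\beta|^2\ge\mathbb E\sum_i\phi(s_i)\ge r\,\phi(m/p).$$

We average the hypothesis over $U$, $\beta$, $w$, and use (3.10), (3.11) and $\mathbb E|w|^2=p-r$. This yields

$$p-r+r\,\phi(m/p)\le(1+\rho)\Big(p-r+\frac{2(\gamma+1)r\kappa}{\gamma^2}\Big).$$

Let first $\gamma\to\infty$ and then $\kappa\to\infty$. Since $\phi(m/p)\to(p-m)/m$, the claim follows. □

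## 4 Stability Certificates from Low-Rank Residuals

If $X\succeq0$ and $\mathcal R(X)\prec0$, then $X$ is stabilizing. A singular $X$ never passes this test, because $x^T\mathcal R(X)x=|Cx|^2$ on its kernel. However, the test only has to exclude eigenvectors of closed-loop matrices with eigenvalues in the closed right half-plane. Whatever the feedback, these lie in the set

$$\mathcal V=\{x\in\mathbb C^n:\ (\mu I-A)x\in B\,\mathbb C^r\text{ for some }\mu\text{ with }\operatorname{Re}\mu\ge0\}.$$

We show that a Gaussian matrix with few columns is bounded below on $\mathcal V$. The covering argument is familiar from random projections of manifolds [2]. Here the size of the cover is controlled by an algebraic degree, so the conditioning of $(A,B)$ does not enter.

**Lemma 11** *Let $(A,B)$ be stabilizable and $0<\varphi\le1$. There are at most $6n/\varphi^2$ subspaces $V_i\subset\mathbb C^n$, each of dimension at most $r$, such that every unit vector in $\mathcal V$ is within distance $\varphi$ of a unit vector in some $V_i$.*

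*Proof.* If $B=0$, then $A$ is stable and $\mathcal V=\{0\}$. Otherwise, let the $k$ columns of $B_0$ be a basis of the range of $B$, and let $K$ be stabilizing. Replacing $A$ by $A_K$ does not change $\mathcal V$. Hence $\mathcal V$ is the union of the $k$-dimensional spaces

$$V(\mu)=\operatorname{range}\big((\mu I-A_K)^{-1}B_0\big),\qquad\operatorname{Re}\mu\ge0.$$

The Plücker coordinates of $V(\mu)$ are the $k\times k$ minors of $(\mu I-A_K)^{-1}B_0$. If $J\in\mathbb R^{k\times n}$ selects $k$ rows, then

$$\det(\mu I-A_K)\,\det\big(J(\mu I-A_K)^{-1}B_0\big)=\pm\det\begin{bmatrix}\mu I-A_K&B_0\\J&0\end{bmatrix}$$

is a polynomial of degree at most $n$. Therefore, either $V(\mu)$ is constant and we are done, or the Plücker points lie on a projective algebraic curve $\mathcal C$ of degree at most $n$.

Give projective space the Fubini–Study distance $\arccos|a^Hb|$, where $a$ and $b$ are unit representatives. We use two classical facts [6, Ch. 3]. By Wirtinger's theorem, the area of $\mathcal C$ is $\pi\deg\mathcal C\le\pi n$. By Lelong's inequality, an analytic curve that passes through the center of a Euclidean ball of radius $R$ has Euclidean area at least $\pi R^2$ in that ball.

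Consider an open ball of radius $\varphi/2$ about a point of $\mathcal C$. In the affine chart centered at this point, it is the Euclidean ball of radius $R=\tan(\varphi/2)$. On it, Fubini–Study lengths are at least $(1+R^2)^{-1}$ times Euclidean lengths. The part of $\mathcal C$ in the ball thus has area at least

$$\frac{\pi R^2}{(1+R^2)^2}=\frac\pi4\sin^2\varphi\ge\frac{\pi\varphi^2}6.$$

It follows that a family of spaces $V(\mu)$ with mutual distances at least $\varphi$ has at most $6n/\varphi^2$ members. Let $\{V_i\}$ be a maximal family of this kind. Then each $V(\mu)$ has distance less than $\varphi$ from some $V_i$. The cosine of this distance is the product of the cosines of the principal angles, so all principal angles are less than $\varphi$. A unit vector of $V(\mu)$ is therefore within distance $\varphi$ of its normalized projection onto $V_i$. □

For $2r+2\le q\le n$ and $\delta\in(0,1)$, define

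$$j=q-2r+1,\qquad\Lambda=2\sqrt n+\sqrt{2\ln(2/\delta)},\qquad\vartheta=\frac{j}{2e\sqrt q}\Big(\frac{\delta}{40\,nq\Lambda^2}\Big)^{1/(j-2)}. \tag{4.1}$$

**Theorem 12** *Let $(A,B)$ be stabilizable, let $2r+2\le q\le n$, and let $Z\in\mathbb R^{n\times q}$ be standard Gaussian. With probability at least $1-\delta$,*

$$|Z^Tx|\ge\vartheta|x|\qquad\text{for all }x\in\mathcal V. \tag{4.2}$$

*If (4.2) holds, then for every $C$, every $\tau>0$ and every $X\succeq0$, the inequality*

$$\mathcal R(X)+\tau ZZ^T\prec\tau\vartheta^2I \tag{4.3}$$

*implies that $A-BB^TX$ is stable. In particular, $X$ and $\tau$ may depend on $Z$.*

*Proof.* Apply Lemma 11 with $\varphi=\vartheta/\Lambda$, which is at most one because $\vartheta\le\sqrt q\le\Lambda$. Each $V_i$ lies in the complex span of a real matrix $U_i\in\mathbb R^{n\times2r}$ with orthonormal columns, and $Z^TU_i$ is standard Gaussian. Put $t=2e\sqrt q\,\vartheta/j$, so that $t^{j-2}=\delta/(40nq\Lambda^2)$. By (P2) and $j\ge3$, the probability that $\sigma_{\min}(Z^TU_i)\le2\vartheta$ for some $i$ is at most

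$$\frac{6n\Lambda^2}{\vartheta^2}\,t^j=\frac{24e^2}{j^2}\,nq\Lambda^2\,t^{j-2}=\frac{24e^2}{40j^2}\,\delta<\frac\delta2.$$

Also by (P2), $\mathbb P(\|Z\|>\Lambda)\le\delta/2$. Outside these two events, every unit vector $x\in\mathcal V$ satisfies $|Z^Tx|\ge2\vartheta-\Lambda\varphi=\vartheta$. This proves (4.2).

Now let $X\succeq0$ and $K=XB$. Suppose that $A_Kx=\mu x$ with $|x|=1$ and $\operatorname{Re}\mu\ge0$. Then $x\in\mathcal V$, and (2.1) gives

$$x^H\mathcal R(X)x=2\operatorname{Re}(\mu)\,x^HXx+|Cx|^2+|K^Tx|^2\ge0.$$

Together with (4.2), this yields $x^H(\mathcal R(X)+\tau ZZ^T)x\ge\tau\vartheta^2$, which contradicts (4.3). □

**Remark 13**

1. The left-hand side of (4.3) is the residual of the CARE in which $C^T$ is replaced by $[C^T\mid\sqrt\tau Z]$. A low-rank solver for that equation monitors the norm of this residual anyway. The threshold is moderate: for $n=10^6$, $r=1$, $q=20$ and $\delta=10^{-6}$, formula (4.1) gives $\vartheta>0.04$.

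2. No fixed $Z$ with $q<n$ works for all systems, whatever the positive threshold. Choose a unit vector $x$ with $Z^Tx=0$, and let $A=2xx^T-I$, $B=x$, $C=ax^T$ with $a>0$, and $X=\frac\tau2ZZ^T$. Assumption 1 holds, and $\mathcal R(X)+\tau ZZ^T=a^2xx^T$ is arbitrarily small. Yet $XB=0$ and $A$ is unstable.

## 5 The Inexact Kleinman–Newton Method with Random Columns

### 5.1 Derivation of the Method

Given a stabilizing feedback $K_k$, Kleinman's iteration [13] computes $X_{k+1}=P(K_k)$ and $K_{k+1}=X_{k+1}B$. In [4, Alg. 1], the Lyapunov equation for $P(K_k)$ is solved up to a residual $L_{k+1}$ with

$$\|L_{k+1}\|_F\le\eta_k\|\mathcal R(X_k)\|_F, \tag{5.1}$$

and a line search enforces a decrease of $\|\mathcal R(X_k)\|_F$. These two conditions alone do not preserve stability.

**Example 14** Fix $\eta_0,\eta_1\in(0,1)$ and the parameter of the line search. For small $a>0$, let

$$A=\operatorname{diag}(-1,a),\qquad B=e_2,\qquad C=\operatorname{diag}(1,a),\qquad X_0=\operatorname{diag}(0,2a).$$

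Assumption 1 holds, $X_0$ is stabilizing, and $\mathcal R(X_0)=\operatorname{diag}(1,a^2)$. One ADI step with shift $-1$ gives $X_1=\operatorname{diag}(\frac12,b)$ with $b=10a^2/(1+a)^2$. Its residuals satisfy

$$\|L_1\|_F\le5a^2,\qquad\|\mathcal R(X_1)\|_F=a^2+2ab-b^2=a^2(1+O(a)).$$

So (5.1) holds and the full step is accepted. But the new closed-loop matrix has the eigenvalue $a-b>0$. In the next Lyapunov equation, every positive semi-definite matrix leaves a residual whose $(2,2)$ entry is at least $a^2$. Hence no such matrix satisfies (5.1), and the existence hypothesis of [4, Thm. 10] fails.

Algorithm 1 adds $q$ random columns to the right-hand side and replaces (5.1) by a test based on Theorem 12. It always takes full steps.

**Algorithm 1** Inexact Kleinman–Newton method with random columns

*Input:* $A$, $B$, $C$, a stabilizing feedback $K_0$, an integer $q$ with $2r+2\le q\le n$, and $\delta\in(0,1)$.

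Draw a standard Gaussian $Z\in\mathbb R^{n\times q}$ and compute $\vartheta$ from (4.1). For $k=0,1,\dots$:

1. Select $\tau_k>0$. Set $A_k=A-BK_k^T$ and $G_k=[\,C^T\mid K_k\mid\sqrt{\tau_k}\,Z\,]$.
2. Compute $X_{k+1}\succeq0$ such that
$$A_k^TX_{k+1}+X_{k+1}A_k=-G_kG_k^T+L_{k+1},\qquad\|L_{k+1}\|<\tau_k\vartheta^2. \tag{5.2}$$
3. Set $K_{k+1}=X_{k+1}B$.

Step 2 can be carried out by low-rank ADI. After $\ell$ steps with shifts $\sigma_1,\dots,\sigma_\ell$ that lie in the open left half-plane and are closed under conjugation, the ADI approximation is real and positive semi-definite. Its residual is $WW^T$, where

$$W=\prod_{i=1}^\ell(A_k^T-\bar\sigma_iI)(A_k^T+\sigma_iI)^{-1}G_k, \tag{5.3}$$

see [4, Sec. 4]. The test in (5.2) thus reads $\|W^TW\|<\tau_k\vartheta^2$ and involves a matrix of order $p+r+q$.

### 5.2 Convergence

**Theorem 15** *Let Assumption 1 hold, let $K_0$ be stabilizing, and let $2r+2\le q\le n$. On the event (4.2), which has probability at least $1-\delta$, the following holds for every run of Algorithm 1.*

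*(i) All matrices $A_k$ are stable. In each step, low-rank ADI reaches (5.2) after finitely many cycles through any finite set of shifts that lies in the open left half-plane and is closed under conjugation.*

*(ii) If $\sum_k\tau_k<\infty$, then $X_k\to X_*$.*

*(iii) If, in addition, $\tau_k=O(\|\mathcal R(X_k)\|^2)$, then $\|X_{k+1}-X_*\|=O(\|X_k-X_*\|^2)$.*

*Proof.* Put $\Delta_k=K_{k+1}-K_k$ and $\Xi_k=\tau_kZZ^T-L_{k+1}$. By (2.1) and (5.2),

$$\mathcal R(X_{k+1})=-\Xi_k-\Delta_k\Delta_k^T,\qquad\|\Xi_k\|\le\big(\|Z\|^2+\vartheta^2\big)\tau_k. \tag{5.4}$$

(i) Suppose that $A_k$ is stable. The product in (5.3) over one cycle of shifts has spectral radius less than one. Hence $W\to0$, and (5.2) is reached. By (5.4), every $X_{k+1}$ admitted in Step 2 satisfies

$$\mathcal R(X_{k+1})+\tau_kZZ^T=L_{k+1}-\Delta_k\Delta_k^T\prec\tau_k\vartheta^2I.$$

Theorem 12 shows that $A_{k+1}$ is stable, and the claim follows by induction.

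(ii) Choose $J$ such that $A-JC$ is stable. Every trajectory solves $\dot x=(A-JC)x+JCx+Bu$. Thus $\int_0^\infty|x|^2dt$ is bounded by a fixed multiple of $|x(0)|^2+\int_0^\infty|Cx|^2+|u|^2\,dt$. Summing over the initial states $e_1,\dots,e_n$, we find a constant $b_0$ such that

$$\operatorname{tr}\mathcal L_K(I)\le b_0\big(1+\operatorname{tr}P(K)\big)\qquad\text{for all stabilizing }K. \tag{5.5}$$

Let $Y_k=\mathcal L_{K_{k+1}}(\Delta_k\Delta_k^T)\succeq0$. We express $X_{k+1}$ first by (5.2), and then by (5.4) and (2.1) with $K=K_{k+1}$:

$$X_{k+1}=P(K_k)+\mathcal L_{K_k}(\Xi_k)=P(K_{k+1})+\mathcal L_{K_{k+1}}(\Xi_k)+Y_k. \tag{5.6}$$

Put $\pi_k=1+\operatorname{tr}P(K_k)$ and $b=b_0(\|Z\|^2+\vartheta^2)$. Taking traces in (5.6) and using (5.4) and (5.5), we obtain

$$\pi_{k+1}+\operatorname{tr}Y_k\le\pi_k+b\tau_k(\pi_k+\pi_{k+1}). \tag{5.7}$$

All $\pi_k$ are finite by (i). For large $k$ we have $b\tau_k\le1/2$, and then $\pi_{k+1}\le(1+4b\tau_k)\pi_k$. Since the $\tau_k$ are summable, the sequence $\{\pi_k\}$ is bounded. Summation of (5.7) now gives $\sum_k\operatorname{tr}Y_k<\infty$, so $Y_k\to0$.

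By (5.5) and (5.6), the $X_k$ are bounded, and so are the $A_k$. Therefore $\Delta_k\Delta_k^T=-A_{k+1}^TY_k-Y_kA_{k+1}\to0$, and (5.4) shows that $\mathcal R(X_k)\to0$. Every accumulation point of the bounded sequence $\{X_k\}$ is a positive semi-definite solution of (1.1), and hence equals $X_*$.

(iii) By (5.6) and (2.2),

$$X_{k+1}-X_*=\mathcal L_{K_k}\big((K_k-K_*)(K_k-K_*)^T+\Xi_k\big).$$

The maps $\mathcal L_{K_k}$ are uniformly bounded by (5.5). For $k\ge1$ we have $K_k-K_*=(X_k-X_*)B$. Finally, $\|\Xi_k\|=O(\|\mathcal R(X_k)\|^2)=O(\|X_k-X_*\|^2)$. □

For small $p$, Theorem 15 gives convergence to the exact solution of (1.1). For large $p$, the two uses of randomness can be combined.

**Corollary 16** *Let Assumption 1 hold with arbitrary $p$, let $K_0$ be stabilizing, and let $m\ge\max\{8r,32\}$ and $2r+2\le q\le n$. Run Algorithm 1 on $(A,B,SC)$ with $Z$ independent of $S$ and with summable $\tau_k$. Then each right-hand side factor has $m+r+q$ columns. With probability at least $1-\delta$, all $K_k$ are stabilizing and converge to the random feedback $\widehat K$ of Theorem 7, which satisfies*

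$$\mathbb E\,P(\widehat K)\preceq\Big(1+\frac{r+1}m+c\Big(\frac{r+1}m\Big)^{3/2}\Big)X_*.$$

*Proof.* By Lemma 4, the system $(A,B,SC)$ almost surely satisfies Assumption 1. Apply Theorem 15 to it, and use Theorem 7 with $d\le r$. □

## 6 Conclusions

For stabilizable and detectable systems, the rank of the constant term needed for a feedback of nearly optimal expected cost is governed by the effective number of inputs. A Gaussian sketch with $O((d+1)/\rho)$ rows gives a relative loss of at most $\rho\le1$ in expectation, for each initial state. In the worst case, this order is optimal among linear sketches chosen independently of $C$. A few further random columns make the inexact Newton-ADI iteration well posed with high probability, and convergent for summable weights, without a line search or knowledge of a stability margin.

The results assume exact arithmetic, and Theorem 7 concerns the exact solution of the sketched equation. We have not computed the constant in its higher-order term, and we report no numerical experiments. Nor do we bound the number of ADI steps, which still depends on the closed-loop matrices and the shifts. Sparse sketches, and quadratic terms of indefinite sign as in $H_\infty$ control, remain open.
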